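\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{sat}{3SAT}
\newcommand{\rel}{\mathfrak{r}}

\begin{document}

\title{\bf A One-Step Hardness Proof for\\ Smallest Simultaneous Credible Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given samples of changepoint locations, the Sample Based Problem asks for a smallest set of time points that covers a fraction of at least $1-\alpha$ of them. Siems, Hellmuth and Liebscher established its NP-completeness by way of hypergraphs. The shortest earlier argument known to us passes through the clique problem. We derive the theorem directly from 3-satisfiability, without an intermediate graph. The time points are the literals, each ordered triple of literals supplies one sample, and correctness is the equality case of $(\#A/n)^3\leq 1/8$ for a region $A$ with at most $n/2$ points. The proof shows at the same time that the problem stays NP-complete if the level is fixed at $7/8$ and the size bound at $n/2$.
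\end{abstract}

\section{Introduction}

A posterior distribution of changepoints is hard to summarise, because it lives on the subsets of the time points $\{1,\dots,n\}$. \citet{siems2019} propose to report a smallest region that contains all changepoints with probability at least $1-\alpha$. Many models allow exact posterior sampling \citep{fearnhead2006}, so they replace this probability by a relative frequency. They call the resulting task the \emph{Sample Based Problem} (SBP).

Their paper contains two theorems. The first concerns consistency and is a direct application of the strong law of large numbers to the finitely many regions. The second states that SBP is NP-complete, and its proof is deferred to a supplement. This second theorem is our subject.

The same task occurs elsewhere under other names. \citet{vinterbo2002} shows that it is NP-hard to select a given number of sets with a smallest union. \citet{chlamtac2016} study approximation algorithms for this minimum union problem. \citet{gollapudi2026} meet it in conformal prediction and prove hardness at every constant level.

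The quickest known justification of hardness is the folklore remark that the clique problem is a special case of SBP. This remark leaves the encoding of satisfiability to the graph construction of \citet{karp1972}. We show that the construction can be omitted.

The idea is as follows. A truth assignment makes half of all literals false, so one eighth of all ordered triples of literals are entirely false. The assignment satisfies a formula precisely if none of these triples is a clause. We turn every triple into a sample, and we make the samples that belong to clauses too large to be covered. Once contradictory pairs of literals are excluded in the same way, half of the time points can cover one eighth of the samples if and only if the formula is satisfiable.

Section~\ref{sec:sbp} contains the complete proof. Section~\ref{sec:alt} compares it with earlier arguments and credits its ingredients. Two variants are derived in Section~\ref{sec:detail}, and Section~\ref{sec:disc} concludes.

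\section{The Sample Based Problem}
\label{sec:sbp}

In this section we fix the notation, state the only result that we quote, and prove the theorem. We write $\#A$ for the cardinality of $A$ and $A^3$ for the set of ordered triples with entries in $A$.

\begin{definition}
For samples $s_1,\dots,s_m\subseteq\{1,\dots,n\}$ and a region $A\subseteq\{1,\dots,n\}$, put
\[
\rel(A,s_{1:m}):=\frac{\#\{j\mid s_j\subseteq A\}}{m}.
\]
The decision version of SBP receives $n$, the samples, a rational $\alpha\in[0,1]$ and an integer $k$. It asks whether some region $A$ satisfies $\#A\leq k$ and $\rel(A,s_{1:m})\geq 1-\alpha$.
\end{definition}

As the samples represent independent draws, they need not be distinct. We reduce from the following problem, which is NP-complete by the theorem of \citet{cook1971}; see \citet[Theorem~3.1]{garey1979}.

\begin{sat}
The input consists of the literals $L=\{x_1,\bar x_1,\dots,x_v,\bar x_v\}$ of $v\geq1$ Boolean variables and a set $\Phi\subseteq L^3$ of clauses. The question is whether some truth assignment makes at least one entry of every clause true.
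\end{sat}

\begin{theorem}
\label{thm:np}
Deciding SBP is NP-complete. This remains true under the restriction $\alpha=7/8$ and $k=n/2$.
\end{theorem}

\begin{proof}
The problem lies in NP: a feasible region, intersected with the union of the samples, is a short certificate that can be checked by counting.

Let $\Phi\subseteq L^3$ be an instance of 3SAT. Add to $\Phi$ the clauses $(x_i,x_i,\bar x_i)$ for $i=1,\dots,v$, which hold under every assignment. Then $\Phi$ is satisfiable if and only if some $A\subseteq L$ has
\begin{equation}
\label{eq:false}
\#A=v\qquad\text{and}\qquad A^3\cap\Phi=\emptyset .
\end{equation}
Indeed, the false literals of a satisfying assignment form such a set. Conversely, such a set contains at most one literal of each variable because of the added clauses, and thus exactly one. Making its elements false satisfies $\Phi$.

Take the $n=2v$ literals as time points, and let $k=v$ and $\alpha=7/8$. For each of the $m=8v^3$ triples $t=(a,b,c)\in L^3$, form the sample
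\[
s_t:=\begin{cases}
L & \text{if } t\in\Phi,\\
\{a,b,c\} & \text{otherwise.}
\end{cases}
\]
This takes polynomial time. A region $A$ with $\#A\leq v$ does not contain $L$, so it covers $s_t$ exactly if $t\in A^3\setminus\Phi$. Hence
\begin{equation}
\label{eq:count}
\rel(A,s_{1:m})=\frac{\#(A^3\setminus\Phi)}{8v^3}\leq\frac18=1-\alpha ,
\end{equation}
with equality if and only if \eqref{eq:false} holds. The SBP instance therefore has a positive answer if and only if $\Phi$ is satisfiable.
\end{proof}

As an illustration, write $(x\vee y)\wedge(\bar x\vee y)\wedge(x\vee\bar y)$ as the triples $(x,y,y)$, $(\bar x,y,y)$ and $(x,\bar y,\bar y)$. We obtain $4$ time points and $64$ samples. The region $\{\bar x,\bar y\}$ covers $8$ samples, and each of the other five regions of size two covers $7$. This singles out the only satisfying assignment, in which $x$ and $y$ are true.

\section{Alternative approaches}
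\label{sec:alt}

In this section we describe two earlier routes to the theorem and identify the steps that have been removed.

\subsection{Hypergraphs}

\citet{siems2019} first set up a correspondence between families of samples and hypergraphs. They then relate SBP to an optimisation problem for hypergraphs, the $k$ minimum edge union problem, and address the hardness of that problem; see also \citet[Appendix~B.2]{siems2020}. The proof of Theorem~\ref{thm:np} needs neither the correspondence nor the auxiliary problem.

\subsection{Cliques}

The folklore argument consists of two reductions.
\begin{enumerate}
\item[(I)] Following \citet{karp1972}, create a vertex for each occurrence of a literal in a formula with $k$ clauses. Join two occurrences if they lie in different clauses and are not complementary. Show that a satisfying assignment yields a $k$-clique by selecting a true occurrence in each clause. Conversely, show that a $k$-clique meets every clause and defines a consistent partial assignment, which extends to a satisfying one.
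\item[(II)] Use the $m$ edges as samples. After setting aside the cases $k<2$ and $m<\binom k2$, let $1-\alpha=\binom k2/m$. A region with at most $k$ vertices covers $\binom k2$ edges if and only if it is a $k$-clique.
\end{enumerate}

Step (II) alone is very short, and we do not claim to shorten it. However, it only recognises the clique problem as a special case of SBP. The hardness of that special case is the content of step (I). When both proofs start from Cook's theorem, ours keeps a count like the one in (II) and replaces all of (I) by \eqref{eq:false}, which just describes an assignment by its false literals. There is no adjacency relation to design, no selection of a literal from each clause, and no degenerate case. For a formula with $v$ variables and $c$ clauses of length three, the two routes compare as follows.

\begin{center}
\begin{tabular}{lll}
\hline
 & via cliques & Theorem~\ref{thm:np}\\
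\hline
reductions & two & one\\
time points & $3c$ occurrences & $2v$ literals\\
a feasible region is & a selection of occurrences & an assignment\\
level & depends on the formula & $7/8$\\
\hline
\end{tabular}
\end{center}

The clique route has the advantage of giving hardness for samples with only two elements, which is not part of the theorem of \citet{siems2019}.

Our ingredients are classical. Forcing a region to cover as many samples as its size permits is the idea of step (II). Choosing $v$ of the $2v$ literals, with one constraint for each complementary pair, is the textbook reduction from satisfiability to the hitting set problem. Passing from hitting sets to cliques in the complementary hypergraph is also standard; see for example \citet{dell2012}. Our contribution is to merge these ideas into the single count \eqref{eq:count}. Ordered triples remove the binomial coefficients and the special cases. Enlarging the forbidden samples, instead of deleting them, keeps $m$ and $\alpha$ independent of the clauses.

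\section{The reduction in more detail}
\label{sec:detail}

In this section we show that neither the value $7/8$ nor the repeated and large samples are essential. Theorem~\ref{thm:np} does not depend on these variants. We keep the notation of its proof, including the added clauses. Membership in NP follows as before.

\subsection{Other levels}

Hardness at every constant level is due to \citet[Theorem~4]{gollapudi2026}. For SBP at rational levels it can be read off from \eqref{eq:count}.

\begin{corollary}
For each fixed rational $\alpha\in(0,1)$, deciding SBP is NP-complete, even if $k=n/2$.
\end{corollary}

\begin{proof}
Write $1-\alpha=p/q$ with integers $0<p<q$. To the $m=8v^3$ samples above, append $pm-v^3$ copies of $\emptyset$ and $(q-p-1)m+v^3$ copies of $L$. There are now $qm$ samples, of which $pm$ must be covered. A region with $\#A\leq v$ covers
\[
\#(A^3\setminus\Phi)+pm-v^3
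\]
of them. This number reaches $pm$ if and only if \eqref{eq:false} holds.
\end{proof}

The two boundary levels are trivial. The smallest region is the union of the samples for $\alpha=0$ and the empty set for $\alpha=1$.

\subsection{A fixed number of changepoints}

\begin{corollary}
With $\alpha$ as part of the input, deciding SBP is NP-complete for pairwise distinct samples of exactly three elements.
\end{corollary}

\begin{proof}
By introducing unused variables at the outset, we may assume $v\geq3$. Let $k=v$, and take as samples the three-element sets $T\subseteq L$ with $T^3\cap\Phi=\emptyset$. A region with $\#A\leq v$ covers at least $\binom v3$ samples if and only if $\#A=v$ and all its three-element subsets are samples. This is equivalent to \eqref{eq:false}, because the entries of any triple in $A^3$ lie in one of these subsets.

If the number $m$ of samples is at least $\binom v3$, set $1-\alpha=\binom v3/m$. Otherwise $\Phi$ is unsatisfiable, and we output instead the negative instance with the single sample $\{1,2,3\}$, $n=3$, $k=2$ and $\alpha=0$.
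\end{proof}

\section{Discussion}
\label{sec:disc}

We have obtained the NP-completeness of SBP from Cook's theorem and one count. The construction also preserves the search space: the regions that meet both the size bound and the level correspond one-to-one to the satisfying assignments, and there are only $n=2v$ time points. Consequently, an exact algorithm for SBP with runtime $2^{o(n)}m^{O(1)}$ would decide 3SAT in time $2^{o(v)}$ and refute the exponential time hypothesis. To draw this conclusion from Karp's graph, whose size grows with the number of clauses, one additionally invokes the sparsification lemma of \citet{impagliazzo2001}.

These are worst case statements about arbitrary samples. They are compatible with the high accuracy that \citet{siems2019} report for their greedy heuristic on changepoint posteriors.

\end{document}
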